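# Verifying the stability of orthogonal series regression estimators when the design density is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for least squares series estimators often rest on the condition $\lambda_n\ge 1/2$, where $\lambda_n$ is the smallest eigenvalue of the sample Gram matrix relative to its unknown expectation. We ask whether the sample itself can confirm this condition. For $N$ bounded functions and i.i.d. points with any density giving a nonsingular expected Gram matrix, we prove that
$$P(\lambda_n\le t,\ \kappa_n\le\kappa)\le N\exp\{-(1/t-1+\log t-o(1))/\kappa\}.$$
Here $0<t<1$ is fixed, $\kappa_n$ is the observable supremum of the leverage function, and $o(1)\to0$ as $\kappa\to0$, uniformly in $n$, $N$, the functions and the density. Hence, as $N\to\infty$, the inequality $\kappa_n\log N\le y$ certifies the condition for every fixed $y<1-\log2$, and this constant is best possible. The largest eigenvalue obeys the corresponding bound without a remainder. For histograms with growing expected cell counts, $\lambda_n$ can be estimated consistently. For piecewise linear functions this cannot be done uniformly over densities between two suitable positive constants.

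*Mathematics Subject Classification*: 62G08, 62G15, 60B20.

*Key words and phrases*: series regression, least squares method, Gram matrix, leverage, matrix Chernoff inequality.

## 1. Introduction

Let $Y_i=f(X_i)+\eta_i$, $i=1,\dots,n$, where the points $X_1,X_2,\dots$ are independent and have an unknown density $\varrho$ on a set $A\subset\mathbb R^d$. Let $e_1,\dots,e_N$ be bounded functions, orthonormal in $L^2(A)$, and let $\hat f_N$ be the least squares estimator of $f$ in their span. Put $e^N=(e_1,\dots,e_N)^T$ and
$$G_n=\frac1n\sum_{i=1}^n e^N(X_i)e^N(X_i)^T,\qquad G=EG_n .$$
Our only standing assumption on $\varrho$ is that $G$ is nonsingular. Otherwise $G_n$ is almost surely singular. We write
$$h(x)=G^{-1/2}e^N(x),\qquad H_n=\frac1n\sum_{i=1}^nh(X_i)h(X_i)^T,$$
and denote the smallest and largest eigenvalues of $H_n$ by $\lambda_n$ and $\Lambda_n$. They are the extreme values of $\|g\|_n^2/\|g\|_\varrho^2$ on the span, where $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$ and $\|g\|_\varrho^2=\int g^2\varrho$.

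In his study of long-range dependent errors, Popiński [11] bounds the mean-square prediction error of the estimator which equals $\hat f_N$ if $\lambda_n\ge1/2$ and zero otherwise. He points out that this condition cannot be checked directly, since $H_n$ is not available in computations. We ask whether it can be checked indirectly.

The standard a priori guarantee is Tropp's matrix Chernoff inequality [13], applied to least squares by Cohen, Davenport and Leviatan [2]. For $0<t<1$ it gives
$$P(\lambda_n\le t)\le N e^{-n\varphi(t)/K_\varrho},\qquad \varphi(t)=1-t+t\log t,\quad K_\varrho=\sup_{x\in A}\|h(x)\|^2 .\tag{1}$$
The constant $K_\varrho$ depends on the unknown density. We use instead the statistics
$$\kappa_n=\frac1n\sup_{x\in A}e^N(x)^TG_n^{-1}e^N(x),\qquad \ell_n=\frac1n\max_{i\le n}e^N(X_i)^TG_n^{-1}e^N(X_i),$$
both taken to be infinite if $G_n$ is singular. For uncorrelated errors of unit variance, $\kappa_n$ is the largest conditional variance of $\hat f_N(x)$. The number $\ell_n$ is the largest diagonal entry of the hat matrix, so $N/n\le\ell_n\le\kappa_n$. Our bounds involve the function
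$$I(t)=\frac{\varphi(t)}t=\frac1t-1+\log t,$$
which decreases from $\infty$ to $0$ on $(0,1]$ and increases from $0$ to $\infty$ on $[1,\infty)$.

In Section 2 we prove two moment inequalities which hold for all systems, densities and sample sizes. They give explicit confidence bounds for $\lambda_n$ and $\Lambda_n$, and the bound for $\Lambda_n$ has the exact exponent $I$. In Section 3 we obtain the exact exponent for $\lambda_n$ as well. Asymptotically, the sample then confirms $\lambda_n\ge1/2$ throughout the range in which (1) guarantees it for a known density. In Section 4 we show that the resulting constant is optimal, and examine when $\lambda_n$ itself can be estimated.

The closest earlier work known to us is the following. Comte and Genon-Catalot [5] truncate the estimator when $\|G_n^{-1}\|\sup_x\|e^N(x)\|^2$ exceeds a multiple of $n/\log n$. This statistic is an upper bound for $n\kappa_n$, and it can be much larger when $\varrho$ is far from constant. The conditioned estimator of Cohen and Migliorati [3] requires a known sampling distribution. The empirical Bernstein inequalities of Wang and Ramdas [14] bound the additive error $G_n-G$, and the lower tail bounds of Oliveira [10] and Mourtada [9] assume moment or small ball conditions on $h(X)$. Bounds of our form with a smaller exponent can be derived by symmetrization and Rudelson's method [12]. The main point here is the exact exponent.

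## 2. Finite sample bounds for the extreme eigenvalues

We first compare powers of a matrix before and after a rank one change. The proof combines the classical Lanczos reduction with a sum over paths, as in the Feynman–Kac formula.

**LEMMA 2.1.** *Let $S$ be positive definite, $v\ne0$, $S_+=S+vv^T$, $\mu_j=v^TS^{-j}v$ and $r=\mu_1$. Then for $k=1,2,\dots$,*
$$v^TS_+^{k}v\le(1+r)^k\,v^TS^kv,\tag{2}$$
$$v^TS_+^{-k}v\ge(1+r)^{-k}\mu_k,\tag{3}$$
$$v^TS_+^{-k}v\ge\mu_k\exp\Big(-\frac1{\mu_k}\sum_{j=1}^k\mu_j\mu_{k+1-j}\Big).\tag{4}$$

*Proof.* A positive definite matrix is tridiagonal in some orthonormal basis with a prescribed first vector. By changing the signs of the other basis vectors we can make all its entries nonnegative.

Take $u=r^{-1/2}S^{-1/2}v$ as the first vector. Then $S_+=S^{1/2}DS^{1/2}$, where $D=\operatorname{diag}(1+r,1,\dots,1)$. Therefore
$$v^TS_+^kv=r\,u^TS(DS)^ku,\qquad v^TS^kv=r\,u^TS^{k+1}u .$$
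Comparing these products entrywise, in a basis in which $S$ has nonnegative entries, gives (2).

Next choose the basis so that $M=S^{-1}$ has nonnegative entries. We have
$$v^TS_+^{-k}v=r\,u^TD^{-1}(MD^{-1})^{k-1}u=r\sum M_{i_1i_2}\cdots M_{i_{k-1}i_k}(1+r)^{-\nu}.$$
The sum runs over sequences $(i_1,\dots,i_k)$ with $i_1=i_k=1$, and $\nu$ is the number of terms of the sequence equal to $1$. Since $(M^{j-1})_{11}=\mu_j/r$, the nonnegative weights $rM_{i_1i_2}\cdots M_{i_{k-1}i_k}$ add up to $\mu_k$. Thus (3) follows from $\nu\le k$.

The mean of $\nu$ with respect to the normalized weights is
$$\sum_{j=1}^k\frac{(M^{j-1})_{11}(M^{k-j})_{11}}{(M^{k-1})_{11}}=\frac1{r\mu_k}\sum_{j=1}^k\mu_j\mu_{k+1-j}.$$
Jensen's inequality and $\log(1+r)\le r$ now give (4). ∎

Put $S_n=nH_n$. Then $\kappa_n=\sup_xh(x)^TS_n^{-1}h(x)$, so $\kappa_{n+1}\le\kappa_n$. Expressions containing negative powers of a singular matrix are understood to be zero.

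**THEOREM 2.1.** *For all $n,k\ge1$,*
$$E\big[(1+\kappa_n)^{-k(k+1)/2}\operatorname{tr}H_n^{-k}\big]\le N,\tag{5}$$
$$E\Big[\operatorname{tr}H_n^{k}\prod_{j=1}^{k-1}(1-j\ell_n)_+\Big]\le N.\tag{6}$$

*Proof.* Let $V_{n,k}$ be the expectation in (5) with $S_n$ in place of $H_n$, taken over $\{\kappa_n<\infty\}$. In particular $V_{n,0}\le N$. The vector $v=h(X_{n+1})$ is independent of $S_n$, and $Evv^T$ is the unit matrix. By (3) and the monotonicity of $\kappa_n$,
$$V_{n,k}=E\big[(1+\kappa_n)^{-k(k+1)/2}v^TS_n^{-k}v\big]\le E\big[(1+\kappa_{n+1})^{-k(k-1)/2}v^TS_{n+1}^{-k}v\big].$$
The points $X_1,\dots,X_{n+1}$ are exchangeable, and
$$\sum_{i=1}^{n+1}h(X_i)^TS_{n+1}^{-k}h(X_i)=\operatorname{tr}S_{n+1}^{1-k}.$$
Hence $V_{n,k}\le V_{n+1,k-1}/(n+1)$. Iteration gives $V_{n,k}\le Nn^{-k}$, which is (5).

For (6), put $w_k(\ell)=\prod_{j=1}^{k-1}(1-j\ell)_+$ and $U_{n,k}=E[w_k(\ell_n)\operatorname{tr}S_n^k]$. Then $U_{n,1}=nN$ and $U_{0,k}=0$. Let $k\ge2$ and $v=h(X_n)$. Only the event $\ell_n<1$ contributes to $U_{n,k}$. On this event $S_{n-1}\ge(1-\ell_n)S_n$, whence
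$$\ell_{n-1}\le\frac{\ell_n}{1-\ell_n},\qquad 1+v^TS_{n-1}^{-1}v\le\frac1{1-\ell_n}.$$
We also have the identity $w_k(\ell)(1-\ell)^{1-k}=w_{k-1}(\ell/(1-\ell))$. Exchangeability and (2) therefore yield
$$U_{n,k}=nE[w_k(\ell_n)v^TS_n^{k-1}v]\le nE[w_{k-1}(\ell_{n-1})v^TS_{n-1}^{k-1}v]=nU_{n-1,k-1}.$$
Thus $U_{n,k}\le Nn^k$. ∎

For $k=1$ the proof of (5) is a well known leave-one-out argument, see [4], [7], [9]. Lemma 2.1 allows it to be iterated.

**THEOREM 2.2.** *For all $n\ge1$ and $\kappa>0$,*
$$P(\Lambda_n\ge t,\ \ell_n\le\kappa)\le Ne^{-I(t)/\kappa},\qquad t>1,\tag{7}$$
$$P(\lambda_n\le t,\ \kappa_n\le\kappa)\le Nt^{-1/2}e^{-(\log t)^2/(2\kappa)},\qquad 0<t<1.\tag{8}$$

*Proof.* Let $k$ be the number of integers $j\ge0$ with $t(1-j\kappa)>1$. By (6), the probability in (7) is at most $N\prod_{j=0}^{k-1}[t(1-j\kappa)]^{-1}$. By monotonicity,
$$\sum_{j=0}^{k-1}\log[t(1-j\kappa)]\ge\frac1\kappa\int_0^{1-1/t}\log[t(1-s)]\,ds=\frac{I(t)}\kappa .$$

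For (8), put $z=\log(1/t)$. By (5), the probability is at most $N\exp(-\sum_{j=1}^k(z-j\kappa))$ for every $k\ge0$. Take $k=\lfloor z/\kappa\rfloor$. The trapezoidal rule for the convex function $(z-s)_+$ gives
$$\frac z2+\sum_{j\ge1}(z-j\kappa)_+\ge\frac{z^2}{2\kappa},$$
and (8) follows. ∎

For example, suppose we accept the condition $\lambda_n\ge1/2$ whenever
$$\kappa_n\log(\sqrt2N/\delta)\le0.24 .\tag{9}$$
Then for every $0<\delta<1$ the probability of a wrong acceptance is at most $\delta$.

No exponent larger than $I(t)$ is possible in either tail. To see this, let $N=1$, let $z$ be a positive integer, and let $e_1$ be proportional to the indicator of a set of probability $z/(tn)$. If exactly $z$ points fall in this set, then $\lambda_n=\Lambda_n=t$ and $\kappa_n=\ell_n=1/z$. As $n\to\infty$, the probability of this event tends to
$$e^{-z/t}(z/t)^z/z!=e^{-zI(t)+O(\log (z+1))}.$$

Also, $\ell_n$ cannot replace $\kappa_n$ in (8). If $e_1$ is proportional to a function equal to $n^2$ on a set of probability $n^{-2}$ and to $1$ elsewhere, then $\ell_n=1/n$ and $\lambda_n\le n^{-2}$ with probability tending to one.

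## 3. The exact exponent for the smallest eigenvalue

The exponent $(\log t)^2/2$ in (8) is smaller than $I(t)$. For one fixed direction, the exponent $I(t)$ follows from the scalar Chernoff bound. The difficulty is that the lowest eigenvector of $H_n$ depends on the sample. We first bound the probability that a fixed vector has a substantial component in the lower part of the spectrum. We then show that vectors without such a component cause almost no loss in the recursion used for (5).

In this section $n$ is fixed, and
$$v(x)=n^{-1/2}h(x),\qquad v_i=v(X_i),\qquad T_m=\sum_{i=1}^mv_iv_i^T .$$
Thus $T_n=H_n$ and $\kappa_m=\sup_xv(x)^TT_m^{-1}v(x)$.

We use Bousquet's inequality [1] in the following form. Let $Z=\sup_g\sum_{i\le m}g(X_i)$, where $g$ runs over a countable class of functions with $Eg(X_1)=0$ and $|g|\le\beta$. If $\sigma^2\ge m\sup_gEg(X_1)^2+2\beta EZ$, then for $x>0$,
$$P(Z\ge EZ+x)\le\exp\Big(-\frac x{2\beta}\log\Big(1+\frac{\beta x}{\sigma^2}\Big)\Big).\tag{10}$$

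**LEMMA 3.1.** *Given $a,w\in(0,1)$, $\varepsilon>0$ and $R\ge1$, there is $\kappa_0>0$ with the following property. Suppose that*
$$0<\kappa\le\kappa_0,\qquad N\le e^{R/\kappa},\qquad \sup_x\|v(x)\|^2\le R\kappa,\qquad n\le m\le Rn .$$
*Let $\Pi_m$ be the spectral projection of $T_m$ for the interval $[0,a]$. Then for every nonrandom unit vector $u$,*
$$P(\|\Pi_mu\|^2\ge w,\ \kappa_m\le\kappa)\le e^{-(I(a)-\varepsilon)/\kappa}.$$

*Proof.* All constants depend only on $a,w,\varepsilon,R$, and $\kappa$ is assumed sufficiently small. Call an event negligible if its probability is at most a constant times $e^{-I(a)/\kappa}$. Write $T=T_m$. Since $\|T\|\le R\Lambda_m$, inequality (7) gives a constant $B\ge1$ such that $\{\|T\|>B,\ \kappa_m\le\kappa\}$ is negligible.

*Step 1.* We show that for every $\delta>0$ and every unit vector $u$ there is a nonrandom subspace $V\ni u$ for which $\{\operatorname{dist}(Tu,V)>\delta\}$ is negligible, with $\dim V$ bounded in terms of $\delta,a,R$.

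Put $\xi_i=\langle v_i,u\rangle v_i$ and $\Gamma=mE\xi_1\xi_1^T$. Then
$$Tu=\sum_{i\le m}\xi_i,\qquad E\xi_i=u/n,\qquad\|\xi_i\|\le R\kappa,\qquad\operatorname{tr}\Gamma\le R^2\kappa .$$
For $\theta>0$, let $V$ be spanned by $u$ and the eigenvectors of $\Gamma$ with eigenvalues exceeding $\theta\kappa$. Then $\dim V\le1+R^2/\theta$.

The variable $Z=\operatorname{dist}(Tu,V)$ is the supremum of $\sum_i\langle\xi_i,z\rangle$ over a countable dense subset of the unit ball of $V^\perp$. The summands are centred, $mE\langle\xi_1,z\rangle^2\le\theta\kappa$, and $EZ^2\le\operatorname{tr}\Gamma\le R^2\kappa$. For small $\kappa$ we may thus apply (10) with $\beta=R\kappa$, $\sigma^2=2\theta\kappa$ and $x=\delta/2$, obtaining
$$P(Z>\delta)\le\exp\Big(-\frac\delta{4R\kappa}\log\Big(1+\frac{R\delta}{4\theta}\Big)\Big).$$
A sufficiently small $\theta$ proves the claim.

*Step 2.* Fix an integer $r$ and $\delta>0$. Start with $V_0=\operatorname{span}\{u\}$. Given $V_j$, apply Step 1 with accuracy $\delta/\sqrt{\dim V_j}$ to each vector of an orthonormal basis of $V_j$, and let $V_{j+1}\supset V_j$ be the sum of the resulting subspaces. The dimension of $V_r$ is bounded in terms of $r,\delta,a,R$. Outside a bounded number of negligible events,
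$$\operatorname{dist}(Tz,V_{j+1})\le\delta\|z\|\qquad(z\in V_j,\ j<r).$$
If also $\|T\|\le B$, induction gives
$$\operatorname{dist}(T^ju,V_j)\le j\delta B^{j-1},\qquad j\le r.\tag{11}$$

*Step 3.* Choose $a<a'<a''<1$ with $I(a'')\ge I(a)-\varepsilon/2$, and put $\zeta=(a''-a')/(6B)$. Let $\psi:[0,B]\to[0,1]$ be continuous, equal to $1$ on $[0,a]$ and to $0$ on $[a',B]$. Approximate $\psi$ uniformly within $\zeta\sqrt w/2$ by a polynomial, and let $r$ be its degree. Choose $\delta$ so small that (11) and $\|T\|\le B$ imply
$$\operatorname{dist}(\psi(T)u,V_r)\le\zeta\sqrt w .$$
Fix a $\zeta$-net of bounded cardinality in the unit sphere of $V_r$.

Suppose that the event in the lemma occurs and none of the negligible events does. Then $\|\psi(T)u\|\ge\sqrt w$. The unit vector $z=\psi(T)u/\|\psi(T)u\|$ satisfies $z^TTz\le a'$ and lies within $3\zeta$ of a point $z_0$ of the net. Hence
$$z_0^TTz_0\le a'+6B\zeta=a''.$$

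It remains to bound $P(z_0^TTz_0\le a'',\ \kappa_m\le\kappa)$ for a fixed unit vector $z_0$. If this event is nonempty, the Cauchy–Schwarz inequality gives the nonrandom bound
$$\sup_x\langle z_0,v(x)\rangle^2\le\kappa a''.$$
In that case $\sum_{i\le n}\langle z_0,v_i\rangle^2$ has mean $1$ and independent summands in $[0,\kappa a'']$. This sum is at most $z_0^TTz_0$, so the scalar Chernoff inequality bounds the probability by
$$e^{-\varphi(a'')/(\kappa a'')}=e^{-I(a'')/\kappa}.$$
Summing over the net and adding the negligible events gives a constant times $e^{-(I(a)-\varepsilon/2)/\kappa}$. For small $\kappa$ this proves the lemma. ∎

**LEMMA 3.2.** *Let $0<b<a$ and $0<w<1$. Let $T$ be symmetric with all eigenvalues at least $\tau>0$, and let $\Pi$ be its spectral projection for $[0,a]$. If $\|\Pi v\|^2\le w\|v\|^2$, then for $k\ge1$,*
$$v^TT^{-k}v\le b^{-k}\|v\|^2+e^{L}\,v^T(T+vv^T)^{-k}v,\qquad L=\frac{\|v\|^2}\tau\Big(kw+\frac{3a}{a-b}\Big).$$

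*Proof.* Put $\mu_j=v^TT^{-j}v$ and $q=b/a$. We may assume that $v\ne0$ and $\rho=(\mu_k/\mu_0)^{1/k}\ge1/b$, since otherwise the assertion is immediate. Split the spectrum at $a$ and apply Hölder's inequality to the lower part. For $0\le j\le k$ this gives
$$\mu_j\le(w\mu_0)^{1-j/k}\mu_k^{j/k}+\mu_0a^{-j}\le\mu_0\rho^j(w^{1-j/k}+q^j).$$
Since $\mu_{k+1-j}\le\mu_{k-j}/\tau$, we get
$$\frac1{\mu_k}\sum_{j=1}^k\mu_j\mu_{k+1-j}\le\frac{\mu_0}\tau\sum_{j=1}^k(w^{1-j/k}+q^j)(w^{j/k}+q^{k-j})\le\frac{\mu_0}\tau\Big(kw+\frac3{1-q}\Big)=L .$$
Now apply (4). ∎

We can now prove the main result.

**THEOREM 3.1.** *For every $t\in(0,1)$ and $\varepsilon>0$ there is $\kappa_0=\kappa_0(t,\varepsilon)>0$ such that*
$$P(\lambda_n\le t,\ \kappa_n\le\kappa)\le Ne^{-(I(t)-\varepsilon)/\kappa}$$
*for all $0<\kappa\le\kappa_0$, all $n$ and $N$, all bounded systems $e_1,\dots,e_N$, and all densities for which $G$ is nonsingular.*

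*Proof.* We may assume that $\kappa\le1$ and $\varepsilon<I(t)$. We may also assume that $N\le e^{I(t)/\kappa}$ and $n\ge1/\kappa$, since otherwise the bound exceeds one or the event is empty.

Define $U>1$ by $I(U)=I(t)$. If $\|v(x)\|^2>U\kappa$ for some $x$, then $\kappa_n\le\kappa$ implies $\Lambda_n>U$, and the assertion follows from (7). So we assume that $\sup_x\|v(x)\|^2\le U\kappa$.

Choose $\tau\in(0,t)$ with $(\log\tau)^2\ge2I(t)$. By (8),
$$P(\lambda_n\le\tau,\ \kappa_n\le\kappa)\le\tau^{-1/2}Ne^{-I(t)/\kappa}.\tag{12}$$
Next choose $t<b<a<1$ with $I(a)\ge I(t)-\varepsilon/3$, and put
$$C_0=\frac{I(t)}{\log(b/t)},\qquad K=\lceil C_0/\kappa\rceil,\qquad R=\max\{U,I(t),C_0+2\}.$$
Then $K\kappa\le C_0+1$ and $n+K\le Rn$. Fix $w\in(0,1)$ so small that
$$U(C_0+1)w/\tau\le\tfrac12\log(1/b).$$
For small $\kappa$, the number $L$ in Lemma 3.2 then satisfies $e^L\le1/b$ for all $k\le K$ and all vectors $v(x)$. Moreover, for $n\le m\le n+K$, the probability in Lemma 3.1 is at most
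$$p=e^{-(I(t)-2\varepsilon/3)/\kappa}.$$

Fix $s\in[\tau,t]$. Let $\chi_m$ be the indicator of the event that $\kappa_m\le\kappa$ and all eigenvalues of $T_m$ are at least $s$. It is symmetric in $X_1,\dots,X_m$, and $\chi_m\le\chi_{m+1}$. Put
$$F_{m,k}=E[\chi_m\operatorname{tr}T_m^{-k}].$$
Let $n\le m<n+K$, $1\le k\le K$ and $v=v_{m+1}$. When $\chi_m=1$, Lemma 3.2 gives
$$v^TT_m^{-k}v\le b^{-1}v^TT_{m+1}^{-k}v+\|v\|^2\big(b^{-k}+s^{-k}\mathbf 1\{\|\Pi_mv\|^2>w\|v\|^2\}\big).$$
Multiply by $n\chi_m$ and take expectations. The left side becomes $F_{m,k}$. In the first term on the right we use $\chi_m\le\chi_{m+1}$ and exchangeability. In the second we condition on $v$, apply Lemma 3.1 and use $nE\|v\|^2=N$. The result is
$$F_{m,k}\le b^{-1}F_{m+1,k-1}+N(b^{-k}+ps^{-k}).$$
Since $F_{n+K,0}\le N$ and $s<b$, iteration yields
$$F_{n,K}\le(K+1)N(b^{-K}+ps^{-K}).$$
By Markov's inequality,
$$P\big(s\le\lambda_n\le\min\{t,se^{1/K}\},\ \kappa_n\le\kappa\big)\le(K+1)N\big((t/b)^K+ep\big)\le4(K+1)Np .$$

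At most $1+K\log(1/\tau)$ intervals of this form cover $[\tau,t]$. Together with (12), this bounds the probability in the theorem by $C\kappa^{-2}Np$, where $C$ depends only on $t$ and $\varepsilon$. For small $\kappa$ we have $C\kappa^{-2}\le e^{\varepsilon/(3\kappa)}$, which completes the proof. ∎

In the remaining statements the functions, the density and $n$ may vary with $N$.

**COROLLARY 3.1.** *Fix $0<t<1$ and $0<y<I(t)$, and let $N\to\infty$.*

(a) *Uniformly in $n$, the system and the density,*
$$P(\lambda_n\le t,\ \kappa_n\log N\le y)\to0 .$$

(b) *If $\limsup n^{-1}K_\varrho\log N<ty$, then $P(\kappa_n\log N\le y)\to1$.*

*Proof.* For (a), apply Theorem 3.1 with $\kappa=y/\log N$ and $\varepsilon<I(t)-y$. For (b), note that $ty<\varphi(t)$, so $P(\lambda_n>t)\to1$ by (1). It remains to use $\kappa_n\le K_\varrho/(n\lambda_n)$. ∎

Since $I(1/2)=1-\log2=0.3068\ldots$, the inequality $\kappa_n\log N\le y$ asymptotically certifies $\lambda_n\ge1/2$ for every fixed $y<1-\log2$. As $y$ increases to $I(t)$, the ranges in (b) exhaust the range $\limsup n^{-1}K_\varrho\log N<\varphi(t)$ given by (1). To first order, therefore, nothing is lost by not knowing $\varrho$.

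The certificate can replace assumptions on the design in error bounds for $\hat f_N$.

**COROLLARY 3.2.** *Let the errors be independent of the design, with zero mean, variance $\sigma_\eta^2$ and $|E\eta_i\eta_{i+j}|\le Cj^{-\gamma}$ for $j\ge1$, where $0<\gamma<1$. Let $\|f\|_\varrho<\infty$, and let $\Delta_N$ be the distance from $f$ to $\operatorname{span}\{e_1,\dots,e_N\}$ in this norm. If $0<y<1-\log2$ and $N\to\infty$, then*
$$\mathbf 1\{\kappa_n\log N\le y\}\,\|f-\hat f_N\|_\varrho^2=O_p(\Delta_N^2+N/n+n^{-\gamma}).$$

*Proof.* By Corollary 3.1(a) it suffices to consider the event $\lambda_n\ge1/2$. Let $g$ be the best approximation to $f$ in the span. Then $\hat f_N-g$ is the sum of the least squares fits to $f-g$ and to the errors, so
$$\|\hat f_N-g\|_\varrho\le\sqrt2\,\|f-g\|_n+2\Big\|\frac1n\sum_{i=1}^n\eta_ih(X_i)\Big\| .$$
Here $E\|f-g\|_n^2=\Delta_N^2$. Bessel's inequality gives $\|Eh(X_1)\|\le1$. The second moment of the last norm is therefore at most
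$$\sigma_\eta^2N/n+n^{-2}\sum_{i\ne j}|E\eta_i\eta_j|=\sigma_\eta^2N/n+O(n^{-\gamma}).\qquad∎$$

Rates of this form are known under assumptions on the design density, see Efromovich [6] and Yang [15]. Here those assumptions are replaced by an inequality which can be checked.

## 4. Deciding the condition in both directions

A sample may fail the test of Section 3 even though $\lambda_n\ge1/2$. We now ask whether $\lambda_n$ itself can be estimated. For histograms it is enough to know how much of the sample is needed to make the normal equations nonsingular. Put $\varphi(0)=1$, so that $\varphi$ is a decreasing homeomorphism of $[0,1]$.

**THEOREM 4.1.** *Let $e_1,\dots,e_N$ span the indicators of a partition of $A$ into cells of probabilities $p_1,\dots,p_N$. Let $\nu_n$ be the least $m\le n$ with $\det G_m\ne0$, and put $\nu_n=n$ if there is none. If $n\min_jp_j\to\infty$, then*
$$\lambda_n-\varphi^{-1}(\nu_n/n)\to0\quad\text{in probability}.$$

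*Proof.* If $Z_j$ is the number of points in the $j$th cell, then $\lambda_n=\min_jZ_j/(np_j)\in[0,1]$. Put $\Phi(y)=\sum_je^{-ynp_j}$, and define $y_n\ge0$ by $\Phi(y_n)=1$. We show that
$$\varphi(\lambda_n)=\min\{y_n,1\}+o_p(1),\qquad \nu_n/n=\min\{y_n,1\}+o_p(1).\tag{13}$$
Passing to subsequences, we may assume that $y_n\to y_*\in[0,\infty]$. Since $n\min_jp_j\to\infty$, we have $\Phi(y)\to0$ for $y>y_*$ and $\Phi(y)\to\infty$ for $y<y_*$.

Fix $y=\varphi(t)\in(0,1)$. The union bound and Chernoff's inequality give
$$P(\nu_n>\lceil yn\rceil)\le\Phi(y),\qquad P(\lambda_n\le t)\le\Phi(y).$$
Both probabilities tend to zero if $y>y_*$.

Now let $y<y_*$, and choose $\delta>0$ with $y+2\delta<y_*$. We use the classical Poissonization of the occupancy problem. An initial segment of $X_1,X_2,\dots$ of independent Poisson length has independent cell counts. If its mean length is $(1+\delta)yn$, it contains the first $\lfloor yn\rfloor$ points with probability tending to one. Hence
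$$P(\nu_n\le yn)\le o(1)+\exp(-\Phi((1+\delta)y))\to0 .$$
Next take a segment of mean length $(1+\delta)n$. By Stirling's formula, for large $\mu$ a Poisson variable with mean $(1+\delta)\mu$ equals $\lfloor t\mu\rfloor$ with probability at least $e^{-(y+2\delta)\mu}$. Therefore
$$P(\lambda_n>t)\le o(1)+\exp(-\Phi(y+2\delta))\to0 .$$
This proves (13). The theorem follows from the uniform continuity of $\varphi^{-1}$. ∎

**COROLLARY 4.1.** *Let $0<t<1$ and $y>I(t)$. For histograms with $N$ cells of equal probability there are sample sizes $n=n(N)$ such that*
$$P(\lambda_n<t,\ \kappa_n\log N\le y)\to1 .$$

*Proof.* Choose $0<s<t$ with $I(s)<y$, and put $n=\lceil N\log N/\varphi(s)\rceil$. Then $y_n=(N\log N)/n\to\varphi(s)$, so $\lambda_n\to s$ in probability by (13). Since $\kappa_n=1/\min_jZ_j=N/(n\lambda_n)$, we get $\kappa_n\log N\to I(s)$ in probability. ∎

Thus the constant $I(t)$ in Corollary 3.1, and in particular $1-\log2$, cannot be increased.

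Theorem 4.1 does not extend to all systems. Divide $A=[0,1]$ into $J$ equal cells, and let $e_1,\dots,e_N$, where $N=2J$, be an orthonormal basis of the functions which are linear on each cell. This system satisfies the usual bound $\sup_x\|e^N(x)\|^2\le2N$.

**THEOREM 4.2.** *For every $\varepsilon\in(0,1/2)$ there are constants $a,c,D>0$ such that, for the piecewise linear system with $n=\lfloor aJ\log J\rfloor$ and for any tests $\phi_n=\phi_n(X_1,\dots,X_n)\in\{0,1\}$,*
$$\liminf_{J\to\infty}\Big[\sup_{c\le\varrho\le D}P(\phi_n=0,\ \lambda_n\ge1-\varepsilon)+\sup_{c\le\varrho\le D}P(\phi_n=1,\ \lambda_n\le\varepsilon)\Big]\ge1 .$$

*Proof.* We compare one density with a sparse mixture, following Ingster's method [8]. We choose first $a$ large, then $s>0$ small, and finally $\delta\in(0,s)$ small, all depending only on $\varepsilon$.

Let $u_0,u_1,u_2$ be the uniform densities on $[0,\delta]$, $[s,s+\delta]$ and $[1-\delta,1]$. Define densities on $[0,1]$ by
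$$q_j=(\tfrac12-\theta_j-\delta)u_0+\tfrac12u_1+\theta_ju_2+\delta,\qquad \theta_0=s^{5/2},\quad\theta_1=s^{3/2}.$$
For small $s$,
$$\int\frac{(q_1-q_0)^2}{q_0}\le\theta_1^2\Big(\frac1{\theta_0}+4\Big)\le2\sqrt s .\tag{14}$$

Give each cell probability $1/J$ and identify it with $[0,1]$. Under $P_0$ the conditional density in every cell is $q_0$. Under the mixture $P_1$, each cell independently receives $q_1$ with probability $J^{-3/4}$ and $q_0$ otherwise. All the resulting densities lie between $c=\delta$ and $D=2/\delta$.

The cell labels of the observations have the same law under $P_0$ and $P_1$. For large $a$, with probability tending to one, all cell counts are at most $2n/J$. Given such labels, the cells are independent. By (14), the conditional $\chi^2$ divergence of $P_1$ from $P_0$ is at most
$$\big(1+J^{-3/2}(1+2\sqrt s)^{2a\log J}\big)^J-1 .$$
This tends to zero if $4a\sqrt s<1/2$. Hence the total variation distance between the two laws of the sample tends to zero.

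We next show that $P_0(\lambda_n\ge1-\varepsilon)\to1$. Require $\theta_0+\delta\le\varepsilon/8$. If $a$ is large in terms of $\varepsilon$, Chernoff's inequality shows that, with probability tending to one, every copy of $[0,\delta]$ and of $[s,s+\delta]$ contains at least $(1-\varepsilon/2)n/(2J)$ points. For a linear function $g$ put $Q(g)=(g(0)^2+g(s)^2)/2$, and note that $g(1)^2\le4Q(g)/s^2$. In each cell we then have
$$\int g^2q_0\le(1+4\sqrt s+r_\delta)Q(g),\qquad \frac Jn\sum_{X_i\text{ in the cell}}g(X_i)^2\ge(1-\varepsilon/2-r_\delta)Q(g),$$
where $r_\delta\to0$ as $\delta\to0$ for fixed $s$, uniformly in $g$. For small $s$ and $\delta$ this gives $\lambda_n\ge1-\varepsilon$.

Finally, we show that $P_1(\lambda_n\le\varepsilon)\to1$. Condition again on labels with all counts at most $2n/J$. A given cell has density $q_1$ and no observation outside $[0,2s]$ with probability at least
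$$J^{-3/4}(1-\theta_1-\delta)^{2a\log J}\ge J^{-7/8},$$
provided $s$ is small. So such a cell exists with probability tending to one. Let $g(x)=x$ on this cell and $g=0$ elsewhere. Then $\|g\|_n^2\le8s^2/J$ and $\|g\|_\varrho^2\ge\theta_1/(4J)$, whence $\lambda_n\le32\sqrt s\le\varepsilon$.

The expression in brackets is thus at least $P_0(\phi_n=0)+P_1(\phi_n=1)-o(1)=1-o(1)$. ∎

## 5. Conclusions

The condition $\lambda_n\ge1/2$ can be confirmed from an i.i.d. design without knowledge of its density, and the exact asymptotic threshold for the statistic $\kappa_n\log N$ is $1-\log2$. The test does not use the responses, so its validity is unaffected by dependence among the errors. Theorem 4.2 shows that a rule which also recognizes every stable sample need not exist, even when the density is bounded away from zero and infinity.

The proofs of Theorems 2.1, 2.2 and 3.1 use neither orthonormality nor absolute continuity. They apply to i.i.d. vectors with values in any known bounded subset of $\mathbb R^N$ and a nonsingular second moment matrix $G$. Since $G_n/\Lambda_n\le G\le G_n/\lambda_n$, they give multiplicative confidence bounds for $G$ which are invariant under changes of basis.

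The number $\kappa_0$ produced by the proof of Theorem 3.1 is too small for numerical use, and for a given sample one should apply (9). We do not know whether Theorem 3.1 holds with $\varepsilon=0$ for all $\kappa$, as its counterpart (7) does.
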